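# An Information-Theoretic Characterization of Incremental Learning with Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error attainable by a learner that carries only a model-sized state from one minibatch to the next. Consider any process that generates iid inputs and binary labels and can be described, to any fixed accuracy, with $O(N)$ nats. Allow the learner $O(N)$ nats of state, $O(N)$ samples, and minibatches of size $bN$. For all but countably many $b$, its best asymptotic error equals the height of the highest *plateau*: a level at which, given some side information, $bN$ further samples do not improve the Bayes predictor. An ensemble of posterior samples attains this error. The lower bound uses only the learning curve. If that curve falls by at most $\Delta$ over slightly more than $B$ samples, then making progress with $r$ minibatches of size $B$ requires $\Omega(B\ln^{(r-1)}(1/\Delta))$ nats, and the iterated logarithm is optimal for every $r$. We apply the characterization to the infinite-width ReLU network of Jeon and Van Roy (2022). Outside a few critical scalings of its complexity, small-minibatch learners stall at an explicit positive error, although the same model size and data suffice offline for arbitrarily small error.

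## 1 Introduction

A large neural network does not keep its training data. It reads a minibatch, updates its parameters, and moves on. Scaling laws such as that of Hoffmann et al. (2022) describe the resulting loss as the sum of a term for model size and a term for data size. This form suggests that a model large enough to represent a good predictor, given enough data to identify one, can learn one.

Jeon and Van Roy (2022) seek a mathematical basis for such laws. They study algorithms that incrementally update a statistic and predict by Bayesian inference from it. They state that the reducible error after $t$ samples is at most a misspecification term plus the entropy of the limiting model divided by $t$. A bound of this form holds for a learner that retains all of its data, the setting of their later paper (Jeon and Van Roy, 2024). For an incremental learner, their proof takes each update to preserve everything that the old state and new sample reveal about the limiting model. This does not follow from their assumptions, and it leaves a basic question open:

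> If a good predictor can be described with $O(N)$ nats, when can a learner with $O(N)$ nats of state find it from $O(N)$ samples?

Raz (2018) showed that this is impossible for parities, and many other hard problems are now known. Those results rely on structure in the problem, such as near-orthogonality or matching moments. To our knowledge, no necessary and sufficient condition is known at this scale.

We provide one for learners whose minibatches are any fixed fraction of $N$. Our contributions are:

1. a memory lower bound for every data generating process, stated in terms of its Bayes learning curve (Theorem 1);
2. a matching learner, which yields an exact characterization of the attainable error (Theorems 2 and 3);
3. a construction showing that the lower bound has the optimal order for every fixed number of updates (Theorem 4);
4. the exact small-minibatch error for the network of Jeon and Van Roy (Theorem 6).

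## 2 Formulation and Insights

The *Bayes learning curve* gives the error of the best predictor as a function of the number of samples, when all samples are retained. The curve can be flat for a long time and then fall. Along the flat stretch each sample is informative about the data generating process, but the information does not yet help prediction.

Our main observation is that **information which does not yet help prediction cannot be stored cheaply**. Suppose a minibatch of $B$ samples leaves the Bayes predictor almost unchanged. Then every $O(B)$-nat summary of it carries only $o(B)$ nats about the process. So little information leaves the curve flat for the next minibatch, and the argument repeats.

Conversely, suppose a minibatch does improve prediction. Then a few samples from the posterior capture the improvement, and they fit in a model-sized state. A learner that stores them makes progress until it meets a flat stretch.

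An easy part of a problem can hide a flat stretch in a hard part. We therefore examine the learning curve conditioned on arbitrary side information. With that freedom the two arguments meet exactly.

For example, some problems have an *all-or-nothing* curve, which is flat until $b_0N$ samples and then drops to zero. Parity on $N$ bits has one with $b_0=1$, and Reeves et al. (2019) study the phenomenon in sparse regression. For such a problem, a learner with linear memory can learn everything if its minibatches have size $bN$ with $b>b_0$. If $b<b_0$, it learns nothing from any fixed number of them.

## 3 Data Generating Process

Let $F$ be a random function from an input space to $[0,1]$. Inputs $X_i$ are iid and independent of $F$. Given $F$, the samples $Z_i=(X_i,Y_i)$ are iid with $\mathbb P(Y_i=1\mid F,X_i)=F(X_i)$. Inputs and the parameters of $F$ lie in standard Borel spaces, and information is measured in nats.

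A sample is *fresh* if, given $F$, it is independent of the other variables under discussion. We write $(X,Y)$ for one fresh sample and $H_n$ for $n$ of them.

### 3.1 Error

The *reducible error* of a random variable $V$ is
$$\mathcal L(V)=\mathbb I(F;Y\mid V,X)=\mathbb H(Y\mid V,X)-\mathbb H(Y\mid F,X).$$
This is the excess cross-entropy of the Bayes predictor $\mathbb P(Y=1\mid V,X)$. It lies in $[0,\ln2]$ and cannot increase when information is added to $V$. Any other predictor based on $V$, such as the forward pass of a network, has at least this error. The Bayes learning curve is $n\mapsto\mathcal L(H_n)$.

### 3.2 Complexity

Let $R(\epsilon)$ be the least log-cardinality of a set of functions into which $F$ can be quantized, as $\tilde F$, with $\mathbb E[(F(X)-\tilde F(X))^2]\le\epsilon^2$. A sequence of processes with a scale $N\to\infty$ has *linear complexity* if $R(\epsilon)=O(N)$ for every fixed $\epsilon>0$.

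## 4 General Theoretical Results

### 4.1 Algorithmic Assumptions

The data are divided into disjoint minibatches $D_1,D_2,\ldots$ of $B$ samples each. An *$(r,B,S)$-learner* has a fixed schedule $i_1,\ldots,i_r$ and performs the updates
$$U_j\sim\psi_j(\cdot\mid U_0,U_{j-1},D_{i_j}),\qquad j=1,\ldots,r.$$
Each of $U_1,\ldots,U_r$ takes at most $e^S$ values. The initialization $U_0$ is independent of $F$ and the data, and its size is unrestricted. The learner's error is $\mathcal L(U_0,U_r)$.

The updates are arbitrary. The schedule may revisit minibatches, so multiple epochs are allowed. For a network stored at fixed precision, $S$ is proportional to the parameter count, including optimizer state. A learner that updates after every sample, in one pass or in repeated passes in the same order, is a special case: we inspect its state only once every $B$ samples.

### 4.2 Plateaus

*Side information* is any random variable $\xi$ that, given $F$, is independent of the data and of the learner's randomness. We call $\xi$ a *plateau of length $n$ and depth $\Delta$* if
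$$\mathcal L(\xi)-\mathcal L(\xi,H_n)\le\Delta.$$
Its *height* is $\mathcal L(\xi)$. Let $\mathcal P(n,\Delta)$ be the supremum of the heights of such plateaus. This is well defined, since $\xi=F$ is a plateau of height zero. Note that $\mathcal P$ makes no reference to memory or to algorithms.

### 4.3 Error Bounds

Let $\ln^{(j)}$ denote the $j$-fold iterate of $x\mapsto\ln\max\{x,1\}$.

**Theorem 1 (reducible error lower bound).** *For all $r\ge2$, $\gamma,\epsilon\in(0,1]$, $\Delta\in(0,1)$, and integers $n\ge(1+\gamma)B$, if*
$$\ln^{(r-1)}\frac1\Delta\ \ge\ \frac{100}{\gamma^2\epsilon^2}\left(1+\frac{rS}{B}\right),$$
*then every $(r,B,S)$-learner has error at least $\mathcal P(n,\Delta)-\epsilon$.*

The theorem makes no assumption on the complexity of $F$. It allows each minibatch to cover nearly the whole plateau, so the learner may see far more data in total than the Bayes predictor needs.

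For the converse we use the *ensemble learner*. At update $j$ it reads a new minibatch $D_j$ and draws $m$ independent samples from $\mathbb P(F\in\cdot\mid U_{j-1},D_j)$. It quantizes them and appends them to its state. Averaging random samples is the device of Maurey and Barron (1993), and representing a posterior by an ensemble is familiar from Lu and Van Roy (2017).

**Theorem 2 (reducible error upper bound).** *For all $B\ge1$ and $\Delta\in(0,1)$, there is an ensemble learner with $r=\lceil2/\Delta\rceil$ and $S\le800\,\Delta^{-3}R(\Delta/32)$ whose error is at most $\mathcal P(B,\Delta)$.*

Now take a sequence of processes with scale $N\to\infty$. Let $\mathcal E(r,B,S)$ be the infimal error of an $(r,B,S)$-learner. For $b>0$, define
$$\mathcal E^*(b)=\inf_{r,\beta}\ \limsup_{N\to\infty}\ \mathcal E(r,\lceil bN\rceil,\beta N),\qquad \mathcal P^*(b)=\inf_{\Delta>0}\ \limsup_{N\to\infty}\ \mathcal P(\lceil bN\rceil,\Delta).$$
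The first is the best error attainable with linear memory and linear data. The second is the height of the highest plateau of length $bN$.

**Theorem 3 (characterization).** *For all sequences of processes with linear complexity and all $b'>b>0$,*
$$\mathcal P^*(b')\le\mathcal E^*(b)\le\mathcal P^*(b).$$
*In particular, $\mathcal E^*(b)=\mathcal P^*(b)$ for all but countably many $b$, and the two have the same limit as $b\downarrow0$.*

The iterated logarithm in Theorem 1 is necessary. A learner can spend all of its memory on a rare part of a problem. Solving that part can make a more common part cheap to store, and so on.

**Theorem 4 (optimality of the iterated logarithm).** *There is a universal constant $c$ with the following property. For all $r\ge2$, all $\Delta$ with $\Lambda=\ln^{(r-1)}(1/\Delta)\ge1$, and all sufficiently large $B$, there is a process with $\mathbb H(F)\le B$ such that:*

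1. *empty side information is a plateau of length $\lceil1.05B\rceil$, depth $\Delta$, and height at least $0.08$;*
2. *some $(r,B,cB\Lambda)$-learner has error at most $0.01$.*

### 4.4 Compute

Following Jeon and Van Roy (2022), we measure compute by the product of the state size and the number $t$ of samples processed. Let $\log^*x$ be the least $j$ with $\ln^{(j)}x\le1$.

**Corollary 5 (compute lower bound).** *For all $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $\xi$ be a plateau of length $n\ge2$ and depth $\Delta\in(0,\epsilon/2]$. Suppose a learner with $S$ nats of state makes $t$ single-sample updates, in one pass or cyclically through a data set. If its error is at most $\mathcal L(\xi)-\epsilon$, then*
$$S\cdot t\ \ge\ c_\epsilon\,n^2\log^*(1/\Delta).$$

### 4.5 Relation to Memory Lower Bounds

The branching program method of Raz (2018) and Garg et al. (2018) gives much stronger trade-offs for problems with an extractor property. Recent extensions give optimal bounds for noisy parity (arXiv:2612.49123; arXiv:2612.50783) and treat non-Gaussian component analysis (Pensia et al., 2026). Communication arguments handle other structured problems (Braverman et al., 2016; Dudeja and Hsu, 2024). Theorem 1 does not improve those rates. It applies without their structural hypotheses, it locates the critical minibatch size exactly, and it has a converse.

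Steinhardt et al. (2016) and Gonen et al. (2020) relate bounded memory to statistical queries. Those relations allow at least polynomial slack in the sample size, so they do not resolve the linear scale. An iterated-logarithm trade-off between rounds and communication is known for sparse set disjointness (Sağlam and Tardos, 2013).

## 5 The Dirichlet Process Network

We now turn to the process of Jeon and Van Roy (2022). Inputs are $\mathcal N(0,I_d)$, and $F=\sigma\circ f$, where $\sigma$ is the logistic function and
$$f(x)=\sum_{i\ge1}a_i\,\mathrm{ReLU}(w_i^\top x),\qquad a_i=\pm\sqrt{K+1}\,\theta_i.$$
Here $(\theta_i)$ are the stick-breaking weights of a Dirichlet process with scale $K$. The signs are uniform, the $w_i$ are uniform on the unit sphere, and all of these are independent. We take $N=dK$.

Write $\mathrm{ReLU}=\sum_kc_k\mathrm{He}_k$ in the orthonormal Hermite basis, so that $\sum_kc_k^2=1/2$. Let $h$ be the binary entropy and let $G,G'$ be independent standard normals. With $v=\sum_{k\ge\ell}c_k^2$, define
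$$\mathcal L_\ell=\mathbb E\,h\!\left(\mathbb E\left[\sigma\big(\sqrt{1/2-v}\,G+\sqrt v\,G'\big)\,\middle|\,G\right]\right)-\mathbb E\,h\big(\sigma(G/\sqrt2)\big).$$
This is the limiting error of a predictor that knows the part of $f$ of degree below $\ell$ and treats the rest as noise. It is positive because $v>0$ and $h$ is strictly concave.

**Theorem 6 (exact small-minibatch error).** *For all even $\ell\ge2$, if $d,K\to\infty$ with $d^{\ell-3}\ll K\ll d^{\ell-1}$, then the process has linear complexity and*
$$\lim_{b\downarrow0}\mathcal E^*(b)=\mathcal L_\ell,\qquad\lim_{b\to\infty}\mathcal E^*(b)=0.$$
*Moreover, every sequence of single-sample learners as in Corollary 5 with compute $S\cdot t=O((dK)^2)$ has error at least $\mathcal L_\ell-o(1)$.*

The theorem covers $K=d^\kappa$ for every $\kappa>0$ other than the odd integers. Nguyen and Barbier (2026) predict, by a heuristic cavity argument for a related model, that hidden units below a signal threshold cannot be learned. Our proof establishes the form of this statement that we need.

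Theorem 6 shows that model size and data size do not contribute additively to the error of an incremental learner. For any $\epsilon>0$, a model of $O(dK)$ nats fitted offline to $O(dK)$ samples has error at most $\epsilon$. Yet no allocation of $O((dK)^2)$ compute brings a single-sample learner asymptotically below $\mathcal L_\ell$, whatever its architecture or optimizer. The gap we prove is an unbounded factor in compute. It need not exceed the logarithmic factors in the explicit bounds of Jeon and Van Roy.

## 6 Closing Remarks

With linear memory and linear data, plateaus of the Bayes learning curve are the only obstruction to minibatch learning. A question about all bounded-memory algorithms thus reduces to a question about Bayesian inference.

Several problems remain. The ensemble learner uses minibatches proportional to $N$ and unrestricted computation within an update, so for single-sample updates we have only the lower bound. Theorem 3 gives the attainable error but not the best constants in memory and data. Our treatment of epochs keeps the minibatches fixed and does not cover reshuffling.

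## Appendix A. Proofs of General Results

We repeatedly use the Donsker–Varadhan inequality $\mathbb E_P[\phi]\le\mathbf d_{\rm KL}(P\|Q)+\ln\mathbb E_Q[e^\phi]$. *Clipping at $\eta$* means projecting onto $[\eta,1-\eta]$.

### A.1 General Lemmas

The first lemma is the bound of Jeon and Van Roy for a learner that retains its data, in conditional form.

**Lemma 7 (information versus samples).** *For all random variables $V,M$ and all $n\ge1$,*
$$\mathcal L(V,H_n)\le\mathcal L(V,M)+\frac{\mathbb I(F;M\mid V)}n.$$

*Proof.*
$$n\mathcal L(V,H_n)\overset{(a)}\le\mathbb I(F;H_n\mid V)\overset{(b)}\le\mathbb I(F;M\mid V)+\mathbb I(F;H_n\mid V,M)\overset{(c)}\le\mathbb I(F;M\mid V)+n\mathcal L(V,M),$$
where $(b)$ follows from the chain rule. Steps $(a)$ and $(c)$ follow from monotonicity of $\mathcal L$ and the identity $\mathbb I(F;H_n\mid V)=\sum_{i<n}\mathcal L(V,H_i)$, applied to $V$ and to $(V,M)$. ∎

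**Lemma 8 (squared error controls reducible error).** *Let $V'$ be a randomized function of $V$, let $\hat P=\mathbb P(Y=1\mid V,X)$, and let $\tilde P\in[0,1]$ be a function of $(V',X)$. For all $\eta>0$, if $\mathbb E[(\hat P-\tilde P)^2]\le\eta^2$, then $\mathcal L(V')\le\mathcal L(V)+8\eta$.*

*Proof.* We may assume $\eta\le1/2$. Let $Q$ be $\tilde P$ clipped at $\eta$. Predicting with $Q$ gives
$$\mathcal L(V')-\mathcal L(V)\le\mathbb E\,\mathbf d_{\rm KL}(\hat P\|Q)\le\mathbb E\frac{(\hat P-Q)^2}{Q(1-Q)}\le\frac2\eta(2\eta)^2.\qquad∎$$

The next lemma is the main step. It allows $M$ to depend on $F$ and on the minibatch in any way.

**Lemma 9 (unpredictive information is expensive to store).** *Let $\xi$ be side information, let $D=(Z_1,\ldots,Z_B)$ be a minibatch, and let $M$ take at most $e^S$ values. For all $g\in(0,1)$, if $\mathcal L(\xi)-\mathcal L(\xi,D,M)\le g$, then*
$$\mathbb I(F;M\mid\xi)\le\mathbb I(F;M\mid\xi,D)+4B\sqrt{\frac{1+S/B}{\ln(1/g)}}.$$

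*Proof.* For $z=(x,y)$, let $P_F(z)=F(x)^y(1-F(x))^{1-y}$. For each fixed $z$ and each value $m$ of $M$, define
$$p_i(z)=\mathbb E[P_F(z)\mid\xi,Z_{<i}],\qquad q_{i,m}(z)=\mathbb E[P_F(z)\mid\xi,Z_{<i},M=m].$$
If $m$ has conditional probability zero, set $q_{i,m}=p_i$. All information terms below are at most $S+B\ln2$. We have
$$\begin{aligned}
\mathbb I(F;M\mid\xi)-\mathbb I(F;M\mid\xi,D)
&\overset{(a)}=\sum_i\big[\mathbb I(F;Z_i\mid\xi,Z_{<i})-\mathbb I(F;Z_i\mid\xi,Z_{<i},M)\big]\\
&\overset{(b)}\le\sum_i\mathbb E\left[\ln\frac{P_F(Z_i)}{p_i(Z_i)}-\ln\frac{P_F(Z_i)}{q_{i,M}(Z_i)}\right]\\
&=\sum_i\mathbb E\ln\frac{q_{i,M}(Z_i)}{p_i(Z_i)},
\end{aligned}\tag{1}$$
where $(a)$ follows from expanding $\mathbb I(F;M,D\mid\xi)$ in two ways. In $(b)$, the first term is exact because $X_i$ is independent of $(F,\xi,Z_{<i})$. The second follows from Donsker–Varadhan: $P_F(Z_i)/q_{i,M}(Z_i)$ has mean at most one when $F$ and $Z_i$ are drawn independently from their conditional laws given $(\xi,Z_{<i},M)$.

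Let $\lambda=\frac14\ln(1/g)$. The left side of (1) is at most $B\ln2$, so we may assume $\lambda\ge1$. Set $\tau=e^{-\lambda}$ and, for each fixed $m$,
$$J_{i,m}=\mathbf 1\{q_{i,m}(Z_i)>e^\tau p_i(Z_i)\},\qquad\pi_{i,m}=\mathbb E[J_{i,m}\mid\xi,Z_{<i}].$$

We first bound $\pi_{i,M}$. The function $u\ln u-u+1$ is nonnegative, and it is at least $\tau^2/2$ for $u\ge e^\tau$. Therefore
$$\frac{\tau^2}2\,\mathbb E[\pi_{i,M}]\le\mathbb E\,\mathbf d_{\rm KL}\big(q_{i,M}(X,\cdot)\,\|\,p_i(X,\cdot)\big)=\mathcal L(\xi,Z_{<i})-\mathcal L(\xi,Z_{<i},M)\le g.\tag{2}$$

We next account for the dependence of $M$ on the minibatch, by a selection bias argument in the style of Russo and Zou (2016). Let
$$T_m=\sum_i\big(\lambda J_{i,m}-(e^\lambda-1)\pi_{i,m}\big).$$
For fixed $m$, successive conditioning gives $\mathbb E[e^{T_m}]\le1$. Hence $\mathbb E[T_M]\le\ln\sum_m\mathbb E[e^{T_m}]\le S$. By (2), the quantity $\vartheta=\frac1B\sum_i\mathbb E[J_{i,M}]$ satisfies
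$$\vartheta\le\frac{S/B+2e^\lambda g/\tau^2}\lambda=\frac{S/B+2e^{-\lambda}}\lambda\le\frac{1+S/B}\lambda.$$

Finally,
$$\frac1B\sum_i\mathbb E\ln\frac{q_{i,M}(Z_i)}{p_i(Z_i)}
\overset{(c)}\le\tau+\frac1B\sum_i\mathbb E\left[J_{i,M}\ln\frac1{p_i(Z_i)}\right]
\overset{(d)}\le\tau+\vartheta\ln\frac2\vartheta
\overset{(e)}\le2\sqrt{\frac{1+S/B}\lambda},$$
where $(c)$ follows from $q_{i,M}\le1$. Step $(d)$ follows from $\mathbb E[1/p_i(Z_i)]\le2$ and Jensen's inequality conditioned on $J_{i,M}=1$, with $i$ uniform. Step $(e)$ follows from $\tau\le1/(2\sqrt\lambda)$ and $\vartheta\ln(2/\vartheta)\le\frac32\sqrt\vartheta$. Combining this with (1) gives the result. ∎

From now on we include $U_0$ in $\xi$, which changes neither the height nor the depth of a plateau. Let $\Pi_j=(U_1,\ldots,U_j)$. The following is a consequence of the rectangle property of communication protocols.

**Lemma 10 (conditioning on one minibatch).** *For all $i$ and $j$, $\ \mathbb I(F;\Pi_j\mid\xi,D_i)\le\mathbb I(F;\Pi_j\mid\xi)$.*

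*Proof.* Given $\xi$ and the data, the probability of a value of $\Pi_{k-1}$ is a product of factors that each involve one minibatch. So the minibatches remain independent given $(F,\xi,\Pi_{k-1})$.

If $i_k=i$, then $\mathbb I(F;U_k\mid\xi,\Pi_{k-1},D_i)=0$. Otherwise $U_k$ is independent of $D_i$ given $(F,\xi,\Pi_{k-1})$, so
$$\mathbb I(F;U_k\mid\xi,\Pi_{k-1},D_i)\le\mathbb I(F,D_i;U_k\mid\xi,\Pi_{k-1})=\mathbb I(F;U_k\mid\xi,\Pi_{k-1}).$$
Sum over $k\le j$. ∎

### A.2 Proof of Theorem 1

Let $\beta=1+rS/B$, $A=25\beta/\gamma^2$, and $\Lambda_j=\ln^{(j)}(1/\Delta)$. The hypothesis says that $\Lambda_{r-1}\ge4A/\epsilon^2$. Define
$$g_1=\Delta,\qquad g_{j+1}=\sqrt{A/\ln(1/g_j)}.$$
We claim that $\ln(1/g_j)\ge\Lambda_j/4$ for $j\le r-1$. This holds for $j=1$. If it holds for some $j\le r-2$, then
$$\ln(1/g_{j+1})\ge\tfrac12\big(\Lambda_{j+1}-\ln(4A)\big)\ge\Lambda_{j+1}/4,$$
because $\Lambda_{j+1}\ge4A\ge2\ln(4A)$. It follows that $g_1,\ldots,g_{r-1}\in(0,1)$ and $g_r\le\epsilon$.

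Fix a plateau $\xi$ of length $n$ and depth $\Delta$. Let $k_j=\mathbb I(F;\Pi_j\mid\xi)/B$, so $k_0=0$. At update $j$, write $D=D_{i_j}$. Since $U_j$ is generated from $(\xi,\Pi_{j-1},D)$, Lemma 10 gives
$$\mathbb I(F;\Pi_j\mid\xi,D)=\mathbb I(F;\Pi_{j-1}\mid\xi,D)\le Bk_{j-1}.\tag{3}$$
Apply Lemma 7 with $V=(\xi,D)$, $M=\Pi_j$, and $n-B\ge\gamma B$ fresh samples:
$$\mathcal L(\xi,D,\Pi_j)\ge\mathcal L(\xi,H_n)-k_{j-1}/\gamma\ge\mathcal L(\xi)-(\Delta+k_{j-1}/\gamma).\tag{4}$$

We show by induction that $\Delta+k_{j-1}/\gamma\le g_j$ for $j\le r$. This holds for $j=1$. Suppose it holds for some $j<r$. By (4), Lemma 9 applies with $g=g_j$ and $M=\Pi_j$, which takes at most $e^{rS}$ values. Together with (3), this gives
$$\Delta+\frac{k_j}\gamma\le g_j+\frac4\gamma\sqrt{\frac\beta{\ln(1/g_j)}}\le g_{j+1},$$
where the last step uses $g_j\le1/\sqrt{\ln(1/g_j)}$.

Taking $j=r$ in (4), the learner's error is at least $\mathcal L(\xi)-g_r\ge\mathcal L(\xi)-\epsilon$. Take the supremum over $\xi$. ∎

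### A.3 Proof of Theorem 2

Let $U_0$ be empty, take $m=\lceil(16/\Delta)^2\rceil$, and quantize at accuracy $\Delta/32$. The state has at most $rmR(\Delta/32)\le800\Delta^{-3}R(\Delta/32)$ nats.

Consider update $j$. Evaluated at $X$, the average of the $m$ posterior samples has root mean squared distance at most $1/(2\sqrt m)\le\Delta/32$ from $\mathbb P(Y=1\mid U_{j-1},D_j,X)$. Each sample has the same marginal law as $F$, so quantization adds at most $\Delta/32$ to this distance. By Lemma 8,
$$\mathcal L(U_j)\le\mathcal L(U_{j-1},D_j)+\Delta/2.$$

The minibatch $D_j$ is fresh relative to $U_{j-1}$. If $\mathcal L(U_{j-1})>\mathcal P(B,\Delta)$, then side information with the same joint law with $F$ as $U_{j-1}$ is not a plateau of length $B$ and depth $\Delta$. In that case $\mathcal L(U_j)<\mathcal L(U_{j-1})-\Delta/2$. This cannot happen at all $r$ updates, because $r\Delta/2>\ln2$. Since $\mathcal L(U_j)$ is nonincreasing in $j$, the result follows. ∎

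### A.4 Proof of Theorem 3

For fixed $\Delta$, the learner of Theorem 2 has a fixed number of updates and $O(N)$ nats of state. Hence $\mathcal E^*(b)\le\mathcal P^*(b)$.

For the other inequality, fix $r\ge2$, $\beta$, and $\epsilon\in(0,1]$, and choose $\gamma\in(0,1]$ with $(1+\gamma)b<b'$. For a small enough fixed $\Delta$ and all large $N$, Theorem 1 gives
$$\mathcal E(r,\lceil bN\rceil,\beta N)\ge\mathcal P(\lceil b'N\rceil,\Delta)-\epsilon.$$
Hence $\mathcal E^*(b)\ge\mathcal P^*(b')$. The remaining claims hold because $\mathcal P^*$ is nonincreasing. ∎

### A.5 Proof of Corollary 5

The learner must see more than $n$ distinct samples, so $t>n$. Lemma 7, with $V=\xi$ and $M$ the final state, gives $S\ge\epsilon n/2$. Let $\kappa=St/n^2$, so that $\kappa\ge\epsilon/2$.

Cut the data into consecutive groups of $B=\lfloor n/2\rfloor\ge n/3$ samples, padding the last group. This gives an $(r,B,S)$-learner with $2\le r\le2t/B+1\le7t/n$. Thus $r\le14\kappa/\epsilon$ and $rS/B\le21\kappa$. The hypothesis of Theorem 1 must fail for $\gamma=1$ and accuracy $\epsilon/2$. Therefore
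$$\log^*(1/\Delta)\le r+400(1+21\kappa)/\epsilon^2=O_\epsilon(\kappa).\qquad∎$$

## Appendix B. Proof of Theorem 4

**The process.** Let $J=r-1$ and $\Lambda_j=\ln^{(j)}(1/\Delta)$. Then $\Lambda_J=\Lambda\ge1$ and $\Lambda_{j-1}=e^{\Lambda_j}\ge2\Lambda_j$. Let $m_j=\lceil C_0\Lambda_j\rceil$ for a large universal constant $C_0$. Let $n_j$ be the largest multiple of $m_j$ that is at most $B\Lambda/(2\Lambda_j)$. Then $\sum_jn_j\le B$, and $n_j\ge B\Lambda/(4\Lambda_j)$ for large $B$.

The unknowns are independent uniform keys $k_j\in\mathbb F_2^{n_j}$ for $j\le J$. Key $k_j$ is divided into blocks of $m_j$ coordinates. An input is a *sparse check* for stage $j$ with probability $0.55n_j/B$, and a *dense check* for stage $j$ with probability $0.01n_j/B$. Any other input has a fair coin as its label.

A check for stage $j$ displays its stage, its type, and a table with one independent entry $(\alpha,e)$ for each possible value of $(k_1,\ldots,k_{j-1})$. Here $e$ is a uniform bit. In a dense check, $\alpha$ is uniform in $\mathbb F_2^{n_j}$. In a sparse check, $\alpha$ is uniform among vectors supported on a uniformly chosen block. The label is $\langle\alpha,k_j\rangle+e$ for the entry indexed by the true keys.

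**The plateau.** Let $t=\lfloor1.1B\rfloor$, and let $Q$ be the law of $H_t$ with all labels replaced by fair coins. For independent keys $k,k'$ with label functions $F,F'$, let $\rho=\mathbb E_X[(2F-1)(2F'-1)]$. Bounding divergence by the log second moment of the likelihood ratio gives
$$\sum_{i<t}\big(\ln2-\mathbb H(Y\mid H_i,X)\big)=\mathbf d_{\rm KL}(\mathbb P_{H_t}\|Q)\le\ln\mathbb E[(1+\rho)^t]\le\ln\mathbb E[e^{t\rho}].\tag{5}$$

Suppose the keys first differ at stage $j$, and agree on $a$ blocks of that stage. Later stages contribute nothing to $\rho$, because the two keys read independent bits $e$. So
$$B\rho=0.56\sum_{i<j}n_i+0.55\,m_ja.$$
Since $\ln2-1.1\cdot0.56>0.07$, this case contributes at most
$$e^{-0.07\sum_{i<j}n_i}\big(1+e^{-0.07m_j}\big)^{n_j/m_j}\le\exp\Big(-0.07\sum_{i<j}n_i+n_je^{-0.07m_j}\Big)$$
to $\mathbb E[e^{t\rho}]$.

For $j\ge2$ we have $n_j\le2e^{\Lambda_j}n_{j-1}$, so $n_je^{-0.07m_j}\le0.01n_{j-1}$ when $C_0$ is large. These contributions vanish as $B\to\infty$, as does that of the case $k=k'$. Hence (5) is at most $Be^{-0.07m_1}+1$ for large $B$.

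The summands in (5) are nonnegative and nondecreasing. Those with $i\le\lceil1.05B\rceil$ are therefore at most $25e^{-0.07m_1}+25/B\le\Delta/100$, for large $C_0$ and $B$. This proves the claim about depth. Checks have total probability at least $0.14$, so the height is at least $0.14\ln2-0.01>0.08$.

**The learner.** Update $j$ reads a new minibatch $D_j$. After update $j\le J$, the state holds $k_1,\ldots,k_{j-1}$. It also holds, for each block of $k_j$, the affine subspace consistent with the sparse checks in $D_j$. This takes at most $B+n_j(m_j+1)\le cB\Lambda$ bits.

At update $j+1$, the learner uses its keys to read the stage-$j$ checks of $D_{j+1}$ and solves for $k_j$. If $j<J$, it then reads the stage-$(j+1)$ sparse checks of $D_{j+1}$ and stores their subspaces in place of the old ones.

It remains to show that $k_j$ is determined. Over the two minibatches, each block receives a binomial number of sparse checks with mean $1.1m_j$. Any $1.05m_j$ or more uniform vectors fail to span the block with probability at most $2^{-0.05m_j}$. So for large $C_0$, a block is undetermined with probability at most $0.001$.

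By the bounded differences inequality, with probability $1-o(1)$ as $B\to\infty$, the undetermined blocks contain at most $0.002n_j$ coordinates. With probability $1-o(1)$, $D_{j+1}$ has at least $0.005n_j$ dense checks, and their independent uniform vectors determine those coordinates. After update $r$, the learner therefore knows $F$ with probability $1-o(1)$. Its error tends to zero by Lemma 8 with $V=(F,U_r)$. ∎

## Appendix C. Proof of Theorem 6

Norms and inner products are those of $L^2(\mathcal N(0,I_d))$, and $\mathbb E_X$ integrates over the input only. Standard Dirichlet process moments give
$$\mathbb E\sum_ia_i^2=1,\quad\mathbb E\Big(\sum_ia_i^2\Big)^2=\frac{(K+1)(K+6)}{(K+2)(K+3)},\quad\mathbb E\sum_ia_i^4\le\frac6K,\quad\mathbb E\sum_{i>n}a_i^2=\Big(\frac K{K+2}\Big)^n.\tag{6}$$
In particular, $\sum_ia_i^2\to1$ in $L^2$, and $\sum_ia_i$ converges in law to $\mathcal N(0,1)$ by Lyapunov's theorem. Also $\sum_i|a_i|=\sqrt{K+1}$.

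### C.1 Quantization

Fix $\epsilon<1/2$. Among the first $\lceil(K+2)\ln(1/\epsilon)\rceil$ units, keep those with $|a_i|\le1/(\epsilon\sqrt K)$. Round $|a_i|$ down to a multiple of $\epsilon/\sqrt K$, and round $w_i$ to an $\epsilon$-net of size at most $(3/\epsilon)^d$. This uses $O_\epsilon(dK)$ nats. The signs are independent, so the squared errors of the units add in expectation. By (6), their total is $O(\epsilon^2\ln(1/\epsilon))$. Since $\sigma$ is Lipschitz, the process has linear complexity.

Let $f_{<\ell}$ be the part of $f$ of Hermite degree below $\ell$. Since $c_k=0$ for odd $k\ge3$, it lies in a space of dimension $O(d+d^{\ell-2})=o(dK)$. Round it to a net whose radius grows and whose mesh shrinks sufficiently slowly. This gives a random function $\tilde f$ with
$$\mathbb H(\tilde f)=o(dK),\qquad\|\tilde f-f_{<\ell}\|\to0\ \text{ in probability}.\tag{7}$$

### C.2 Lemmas on Gaussian Approximation

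For a function $u$, let $u_k$ be its Hermite component of degree $k$, and let $\kappa_4(u_k)=\mathbb E_X[u_k^4]-3\|u_k\|^4$. We use two results of Nualart and Peccati and of Peccati and Tudor (Nourdin and Peccati, 2012, Lemma 5.2.4 and Theorems 5.2.7 and 6.2.3).

- For $k\ge1$, $\kappa_4(u_k)\ge0$.
- Consider a sequence of random vectors whose coordinates are Hermite components of fixed positive degrees. If the covariance matrix converges and $\kappa_4$ of each coordinate tends to zero, then the vectors converge in law to the Gaussian with the limiting covariance.

Call a sequence of random functions $u$ *regular* if $\mathbb E\|u\|^2$ is bounded, $\sum_{k>m}\mathbb E\|u_k\|^2\to0$ as $m\to\infty$ uniformly along the sequence, and $\kappa_4(u_k)\to0$ in probability for each $k\ge1$.

**Lemma 11 (joint normality).** *Let $u^1,\ldots,u^p$ be regular, with any joint law. For all bounded Lipschitz $\phi$,*
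$$\mathbb E_X\,\phi(u^1(X),\ldots,u^p(X))-\mathbb E_\Gamma\,\phi(\Gamma)\to0\quad\text{in probability},$$
*where, given the functions, $\Gamma$ is Gaussian with the mean and covariance of $(u^1(X),\ldots,u^p(X))$.*

*Proof.* Truncating at degree $m$ changes both terms by at most a constant times the sum of the norms of the tails. So we may assume bounded degree. For deterministic functions with bounded norms, the cited theorem and a subsequence argument show that the difference is uniformly small once the values of $\kappa_4$ are small. The result follows because the norms are tight. ∎

**Lemma 12 (subnetworks are regular).** *Let $I$ be a set of units determined by $(\theta_i)$, and let $\mathcal K$ be a fixed set of degrees. Then $u=\sum_{k\in\mathcal K}c_k\sum_{i\in I}a_i\mathrm{He}_k(w_i^\top\cdot)$ is regular. If $0\notin\mathcal K$, then $\|u\|^2-\sum_{k\in\mathcal K}c_k^2\sum_{i\in I}a_i^2\to0$ in $L^1$.*

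*Proof.* The tail condition follows from $\mathbb E\|u_k\|^2\le c_k^2$. Fix $k\ge1$. Let $V=\sum_{i\in I}a_i\mathrm{He}_k(w_i^\top\cdot)$ and $s_I^2=\sum_{i\in I}a_i^2$, so that $\mathbb E[\|V\|^2\mid\theta]=s_I^2$.

The quantity $\mathbb E_X[\mathrm{He}_k(w_1^\top X)^2\mathrm{He}_k(w_2^\top X)^2]$ is a polynomial in $w_1^\top w_2$ that equals one at zero, so its mean tends to one. Averaging over the signs gives
$$\mathbb E[\kappa_4(V)\mid\theta]+3\,\mathrm{Var}(\|V\|^2\mid\theta)=\mathbb E[V(X)^4\mid\theta]-3s_I^4\le C_k\sum_ia_i^4+o(1)\,s_I^4.$$
Both terms on the left are nonnegative. By (6), the mean of the right side vanishes. ∎

### C.3 The Plateau

Fix $A\ge1$. Call unit $i$ *small* if $|a_i|\le A/\sqrt K$, and *large* otherwise. Write
$$f=f_{<\ell}+f^L+f^S,$$
where $f^L$ and $f^S$ collect the degrees $k\ge\ell$ of the large and small units. Let $s^2=\sum_{i\text{ small}}a_i^2$.

Let $\xi_0$ consist of all the $a_i$ and the directions of the large units. Our side information is $\xi=(\xi_0,\tilde f)$. Let $W$ be the directions of the small units, and set $n=\lceil dK/(4A^2)\rceil$.

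Draw $W'$ from the posterior of $W$ given $(\xi,H_n)$, conditionally independently of $W$. Primes denote functions built from $(\xi_0,W')$. Note that $(\xi,W')$ has the same law as $(\xi,W)$. Define
$$\rho=\langle f^S,f'^S\rangle=\sum_{i,j\text{ small}}a_ia_j\,\varphi(w_i^\top w_j'),\qquad\varphi(q)=\sum_{k\ge\ell}c_k^2q^k.$$
We bound $\rho$ and the information between $W$ and $W'$ in terms of each other.

**Lemma 13 (overlap requires information).**
$$\mathbb E|\rho|\le\frac{8A^2}{dK}\,\mathbb I(W;W'\mid\xi_0)+o(1).$$

*Proof.* Condition on a value of $\xi_0$, so that each of $W$ and $W'$ is an iid uniform sequence. Let $\lambda=d\sqrt K/(8A)$ and $T(w)=\sum_{i\text{ small}}a_i\varphi(w_i^\top w)$.

Let $q$ be a coordinate of a uniform unit vector. Since $|\varphi(q)|\le|q|^\ell\le q^2$, we have $|\lambda a_i\varphi(q)|\le dq^2/8$ for small $i$. The even moments of $\sqrt d\,q$ are at most those of a standard normal. Hence $|\mathbb E\varphi(q)|\le Cd^{-\ell/2}$ and $\mathbb E[q^{2\ell}e^{dq^2/8}]\le Cd^{-\ell}$, where $C$ depends only on $\ell$.

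Apply $\ln\mathbb Ee^V\le\mathbb EV+\mathbb E[V^2e^{|V|}]$ to each unit and to both signs of $T$. For $w$ independent of $W$, this gives
$$\frac1\lambda\ln\mathbb Ee^{\lambda|T(w)|}\le\frac{\ln2}\lambda+Cd^{-\ell/2}\Big|\sum_{i\text{ small}}a_i\Big|+C\lambda s^2d^{-\ell}=:\delta.$$
By Donsker–Varadhan, $\mathbb E|T(w_j')|\le\mathbb I(W;w_j')/\lambda+\delta$. The $w_j'$ are independent, so $\sum_j\mathbb I(W;w_j')\le\mathbb I(W;W')$. Since $\rho=\sum_{j\text{ small}}a_jT(w_j')$,
$$\mathbb E|\rho|\le\frac A{\lambda\sqrt K}\,\mathbb I(W;W')+\sqrt{K+1}\,\delta.$$
Now average over $\xi_0$. The last term becomes $O_A\big(1/d+\sqrt Kd^{-\ell/2}+Kd^{1-\ell}\big)=o(1)$. ∎

Let $p(u,s)=\mathbb E\,\sigma(u+s\sqrt v\,G)$. The predictor $p_0(x)=p(\tilde f(x)+f^L(x),s)$ is determined by $\xi$.

**Lemma 14 (information requires overlap).**
$$\mathbb I(W;W'\mid\xi)\le n\big(\tfrac14\mathbb E|\rho|+o(1)\big),\qquad\mathbb E\,\langle F-p_0,F'-p_0\rangle\le\tfrac1{16}\mathbb E|\rho|+o(1).$$

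*Proof.* Fix $\eta\in(0,1/2)$, let $\bar p$ be $p_0$ clipped at $\eta$, and set
$$\Psi=\mathbb E_X\frac{(F-\bar p)(F'-\bar p)}{\bar p(1-\bar p)}.$$
By (7), up to an error that vanishes in probability, $\Psi$ is the mean of a bounded Lipschitz function of $(f_{<\ell}+f^L,\ f^S,\ f'^S,\ s)$. These four functions, the last of them constant, are regular by Lemma 12.

The same lemma shows that $f^S$ and $f'^S$ have squared norms $vs^2+o(1)$. Applying it to the small units, the large units, and all units shows that both have covariance $o(1)$ with the first function. By Lemma 11, we may replace the first three functions by Gaussians $(u,g,g')$. Here $(g,g')$ is centered, is independent of $u$, and has variances $vs^2$ and covariance $\rho+o(1)$.

Given $u$, Gaussian interpolation and Cauchy–Schwarz give
$$\big|\mathrm{Cov}(\sigma(u+g),\sigma(u+g'))\big|\le|\mathrm{Cov}(g,g')|\,\mathbb E[\sigma'(u+g)^2]\le\tfrac14|\mathrm{Cov}(g,g')|\,p(1-p),$$
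where $p=p(u,s)$. The last step uses $\sigma'^2\le\sigma(1-\sigma)/4$ and Jensen's inequality. The same replacement applies to $\langle F-p_0,F'-p_0\rangle$, and this proves the second claim. Clipping moves $p$ by at most $\eta$ and does not decrease $p(1-p)$, so also
$$\mathbb E\Psi\le\tfrac14\mathbb E|\rho|+2\eta+o(1).\tag{8}$$

Given $\xi$, let $Q$ be the law of $n$ samples labeled by $\bar p$. Let $L$ and $L'$ be the likelihood ratios of $H_n$ under $F$ and $F'$ relative to $Q$. Let $\bar L$ be the likelihood ratio of the true law of $H_n$ given $\xi$. Given $\xi$, the triple $(W,W',H_n)$ has density $LL'/\bar L$ relative to $\mathbb P_{W|\xi}\otimes\mathbb P_{W|\xi}\otimes Q$. Therefore
$$\begin{aligned}
\mathbb I(W;W'\mid\xi)&\overset{(a)}=\mathbb E\ln\frac{LL'}{\bar L}-\mathbb E\,\mathbf d_{\rm KL}\big(\mathbb P_{H_n|\xi,W,W'}\,\|\,Q\big)\\
&\overset{(b)}\le\mathbb E\ln\mathbb E_Q[LL']\ =\ n\,\mathbb E\ln(1+\Psi)\ \le\ n\,\mathbb E\Psi,
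\end{aligned}$$
where $(a)$ follows from the chain rule and $(b)$ follows from Donsker–Varadhan and $\mathbb E\ln\bar L\ge0$. Apply (8) and let $\eta\downarrow0$. ∎

By (7), $\mathbb I(W;W'\mid\xi_0)\le\mathbb I(W;W'\mid\xi)+o(dK)$. Lemmas 13 and 14 then give $\mathbb E|\rho|\le\frac12\mathbb E|\rho|+o(1)$. Since $\mathbb E|\rho|\le1/2$, we conclude that $\mathbb E|\rho|\to0$.

Let $\hat F=\mathbb E[F\mid\xi,H_n]$. Then
$$\mathbb E\|\hat F-p_0\|^2=\mathbb E\langle F-p_0,F'-p_0\rangle\to0.$$
By Jensen's inequality, the same limit holds with $\mathbb E[F\mid\xi]$ in place of $\hat F$. Since $h$ is uniformly continuous, both $\mathcal L(\xi)$ and $\mathcal L(\xi,H_n)$ equal
$$\mathbb E\,h(p_0(X))-\mathbb E\,h(F(X))+o(1).\tag{9}$$
So $\xi$ is a plateau of length $\lceil dK/(4A^2)\rceil$ and depth $o(1)$.

### C.4 Completing the Proof

**Lower bound.** By (6), $\mathbb E\sum_{i\text{ large}}a_i^2\le6/A^2$. Hence
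$$\mathbb E\,\big|p_0(X)-p(f_{<\ell}(X),1)\big|=O(1/A)+o(1).$$
By Lemmas 11 and 12 and the normal limit of $\sum_ia_i$, the pair $(f_{<\ell}(X),\,f(X)-f_{<\ell}(X))$ converges in law to $(\sqrt{1/2-v}\,G,\ \sqrt v\,G')$. The height (9) therefore tends to $\mathcal L_\ell$ when first $d,K\to\infty$ and then $A\to\infty$.

It follows that $\lim_{b\downarrow0}\mathcal P^*(b)\ge\mathcal L_\ell$. The depths of these plateaus tend to zero, so Corollary 5 gives the statement about compute.

**Upper bounds.** For any finite-valued $M$ and any $n$, the definition of a plateau and Lemma 7 give
$$\mathcal P(n,\Delta)\le\Delta+\mathcal L(H_n)\le\Delta+\mathcal L(M)+\mathbb H(M)/n.$$

First take $M=\tilde f$ and predict with $p(\tilde f(X),1)$ clipped at $\eta$. By (7) and the convergence in law above, $\limsup\mathcal L(\tilde f)\le\mathcal L_\ell+2\eta$. So $\mathcal P^*(b)\le\mathcal L_\ell$ for every $b>0$.

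Next take $M$ to be the quantization of $F$ at accuracy $\epsilon$. Lemma 8 with $V=F$ gives $\mathcal L(M)\le8\epsilon$, so $\mathcal P^*(b)\le8\epsilon+O_\epsilon(1/b)$.

Thus $\mathcal P^*(b)$ tends to $\mathcal L_\ell$ as $b\downarrow0$ and to zero as $b\to\infty$. By Theorem 3, $\mathcal E^*(b)$ has the same limits. ∎
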